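# Lower Bounds for Cutting Planes with Local Symmetries and with Dynamic Symmetries That Infer Clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

The symmetry rule lets a proof reuse an earlier derivation after permuting and negating variables. Gaevoy studied Resolution with symmetries that move few variables and asked for lower bounds when such symmetries are added to stronger systems, including Cutting Planes. He suggested that large symmetries would be hard to handle there.

We prove lower bounds for Cutting Planes with no restriction on the size of the symmetries. With high probability, a random CNF with $n$ variables, width $k=C\lceil\log n\rceil$ for a large constant $C$, and $n2^k$ clauses requires $2^{\Omega(n)}$ lines in two systems. The first has the full local symmetry rule. The second has the dynamic rule, with arbitrary derived inequalities as premises, provided that each application infers a clause. Both bounds allow semantic inferences and arbitrary coefficients, but no new variables. They are optimal up to the constant in the exponent. We also show that global symmetries of size four can already shorten Cutting Planes proofs exponentially. The dynamic rule with arbitrary conclusions remains open.

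## 1 Introduction

Krishnamurthy's symmetry rule [11] formalizes the phrase "the other case is symmetric". If a line was derived from some premises, and the images of these premises under a renaming of literals are available, then the image of the line may be inferred in one step. The rule is *global* if the renaming preserves the whole input formula. It is *local* if the premises and their images are input clauses [2, 17], and *dynamic* if they may be derived lines [16]. Adding these rules to Resolution gives the systems SRC-I, SRC-II and SRC-III.

Gaevoy [6] refined these systems by bounding the number of variables that a symmetry moves, and obtained strict hierarchies. His last open problem concerns stronger base systems such as Cutting Planes, where he proposes small symmetries as a way to bring lower bounds within reach. We show that in two main cases the size restriction can be dropped altogether.

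### 1.1 Previous work

Exponential lower bounds are known for Resolution with global and local symmetries and homomorphisms [2, 16, 17]. Local symmetries are nevertheless strong: they give short refutations of all inconsistent bounded-width linear systems over a fixed prime field [13]. Lower bounds for dynamic symmetries are listed as open in [6, 13], even over Resolution.

Without symmetries, random CNFs of logarithmic width were shown to be hard for Cutting Planes by Fleming, Pankratov, Pitassi and Robere [5] and by Hrubeš and Pudlák [10]. Sokolov [15] obtained the optimal bound $2^{\Omega(n)}$ by bottleneck counting, a method used earlier for monotone real circuits [8]. These results do not apply directly to proofs with symmetries, because expanding nested applications of the rule can make a proof exponentially longer. We know of no earlier lower bound for Cutting Planes with the local or the dynamic rule.

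### 1.2 Our contribution

We write CP-I, CP-II and CP-III for semantic Cutting Planes with the global, local and dynamic rule. All proofs use only the variables of the input formula. The system $\text{CP-III}^{\mathrm{cl}}$ is CP-III in which each application of the symmetry rule infers a clause. Its premises, and the derivation it reuses, may consist of arbitrary inequalities. Such a step says that a branch of the search is infeasible because a symmetric branch, with its own derived cuts, has already been refuted.

We prove that random CNFs of polynomial size and sufficiently large logarithmic width require $2^{\Omega(n)}$ lines in CP-II (Theorem 11) and in $\text{CP-III}^{\mathrm{cl}}$ (Theorem 13). The second bound extends to conclusions with small decision trees (Corollary 14). Both theorems hold in particular for every bound on the size of the symmetries.

| | global | local | dynamic, inferring clauses | dynamic, inferring inequalities |
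|---|---|---|---|---|
| Resolution | [17] | [2] | special case of Theorem 13 | not applicable |
| Cutting Planes | Theorem 11 | Theorem 11 | Theorem 13 | open |

*Figure 1. Exponential lower bounds for symmetries of unrestricted size.*

Both systems are exponentially stronger than Cutting Planes. Even Resolution with positive global symmetries of size four has short proofs of formulas that are hard for Cutting Planes (Theorem 15).

### 1.3 Our methods

In both lower bounds we eliminate the symmetry rule at a cost that is exponential but smaller than the Cutting Planes lower bound. The common tool is a dichotomy for a single inequality. Either it is false on half of a subcube on which the formula is still hard, or a few input clauses account for all but an exponentially small set of its falsifying points.

**Local symmetries.** A composition of local symmetries that moves many variables is applicable only to a very weak subformula, so the dichotomy lets us derive its conclusion directly. Compositions that move few variables may be numerous. Once we split on the moved variables, however, they produce few distinct lines.

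**Dynamic symmetries.** We expand the steps that infer narrow clauses, skipping clauses already obtained, and keep the wide conclusions as additional axioms. One of these axioms must survive a random restriction. We prove a rigidity lemma: a fixed system of inequalities that is contradictory on a fixed subcube has cheaply derivable images on only a few subcubes. This lets us compress the restriction using the first surviving axiom, in the manner of Razborov's proof of the switching lemma [12].

### 1.4 Organization of the paper

Section 2 defines the systems. Section 3 collects properties of random formulas, and Section 4 treats derivations without symmetries. Sections 5 and 6 prove the two lower bounds. Section 7 gives the separation.

## 2 Preliminaries

We work with $n$ Boolean variables, and logarithms are binary. An *inequality* is a linear inequality with real coefficients, where $\neg x$ stands for $1-x$. We identify inequalities that have the same Boolean solutions. A clause is the inequality saying that the sum of its literals is at least one.

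A *partial assignment* $\alpha$ is a consistent set of literals, namely those it makes true. Its set of variables is $\operatorname{dom}\alpha$. A *point* is a total assignment, and $[\alpha]$ is the set of points extending $\alpha$. For a clause $D$, we write $\neg D$ for the smallest partial assignment falsifying it.

**Definition 1.** A *symmetry* is a bijection $\varphi$ of the literals with $\varphi(\neg\ell)=\neg\varphi(\ell)$. Its *support* is the set of variables $x$ with $\varphi(x)\ne x$, and its *size* is the size of the support.

Symmetries act on inequalities and on partial assignments. A point $z$ falsifies $A$ if and only if $\varphi(z)$ falsifies $\varphi(A)$.

**Definition 2.** A *CP-III refutation* of a CNF $\Phi$ is a sequence of inequalities in the variables of $\Phi$ that ends with the empty clause. Each line is of one of three kinds.

1. An *input line* is a clause of $\Phi$.
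2. A *semantic step* is implied, over Boolean points, by at most two earlier lines, called its parents.
3. A *symmetry step* has the form
$$\frac{\varphi(B_1),\ \dots,\ \varphi(B_l)}{\varphi(A)}.$$
Here the parents $\varphi(B_i)$ are earlier lines, and $A$ is an earlier line that was inferred from lines $B_1,\dots,B_l$.

To define "inferred from", walk backwards from $A$ along parents, stopping at the lines $B_i$. We require that no input line other than the $B_i$ is visited. The visited lines form the *justification* of the step, and the $B_i$ are its *premises*. The *size* of a refutation is its number of lines.

Justifications may themselves contain symmetry steps, nested to any depth. By induction, every non-input line is implied by its parents. Hence $A$ is implied by $B_1,\dots,B_l$.

**Definition 3.** In CP-II, all $B_i$ and $\varphi(B_i)$ must be input lines. In CP-I, additionally $\varphi(\Phi)=\Phi$. In $\text{CP-III}^{\mathrm{cl}}$, the only restriction is that $A$ is a clause.

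Semantic steps include the addition, division and saturation rules of Cutting Planes, as well as resolution and weakening. So SRC-III is a subsystem of $\text{CP-III}^{\mathrm{cl}}$. A tautology needs no parents, so we assume that symmetry steps never infer one.

A *plain derivation over $\alpha$* is a sequence of inequalities, each of which is a clause of $\Phi$ or is implied on $[\alpha]$ by at most two earlier ones. It is also a plain derivation over every extension of $\alpha$.

For an inequality $A$ and a partial assignment $\beta$, let $A_\beta$ be the inequality that is false exactly at the points of $[\beta]$ falsifying $A$. If $A$ is $f\ge0$, then $A_\beta$ is $f+M\sum_{\ell\in\beta}(1-\ell)\ge 0$ for large $M$. Clearly $A$ implies $A_\beta$. Conversely, given a decision tree with $R$ leaves, we can derive $A$ from the inequalities $A_\beta$ at its leaves in $R-1$ semantic steps.

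## 3 Random Formulas

Let $V(x)$ be the number of partial assignments of size at most $xn$. For $x\le 1/2$ we have $V(x)\le2^{(H(x)+x)n}$, where $H$ is the binary entropy. We make no attempt to optimize constants. Put
$$\varepsilon=\frac1{100},\qquad \theta=2^{-801},\qquad \eta=\frac{\theta}{400},\qquad \lambda=\frac{\eta^2}{100},\qquad q=\frac\eta8 .$$
Then choose the following constants, in order:

- $\omega\in(0,\lambda/10)$ with $V(\omega)\le 2^{\lambda n/10}$;
- $\delta=q\omega/8$;
- $\gamma>0$ with $V(\gamma)\le2^{\delta n}$;
- any integer $C\ge100$ with $(1-\gamma/6)^C\le2^{-6}$.

Let $k=C\lceil\log n\rceil$, $m=n2^k$ and $w=\lfloor\theta n/k\rfloor$. Thus $n\le 2^{k/100}$, $m\le4^k$ and $m=O(n^{C+1})$. Throughout, $n$ is sufficiently large.

The formula $\Phi$ consists of $m$ independent random clauses. Each has a uniformly random set of $k$ variables and uniformly random signs. It is satisfiable with probability at most $2^n(1-2^{-k})^m\le(2/e)^n$.

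**Lemma 4.** With probability $1-o(1)$, any $i\le w$ clauses of $\Phi$ contain at least $(1-\varepsilon/2)ki$ variables.

*Proof.* Expose the variables of $i$ given clauses one at a time. Each repeats an earlier variable with conditional probability at most $\theta n/(n-k)\le2\theta$. The failure probability for a given $i$ is therefore at most $m^i2^{ki}(2\theta)^{ki/200}\le2^{-ki}$. Sum over $i$. ∎

In particular, the clauses are distinct. Moreover, if we choose a subset of the variables of each of $i\le w$ clauses, the size of the union is at least the sum of the sizes minus $\varepsilon ki/2$.

Call $\alpha$ *closed* if every clause of $\Phi$ not satisfied by $\alpha$ has at most $\varepsilon k$ variables in $\operatorname{dom}\alpha$. In that case each clause is false on at most a $2^{-0.99k}$ fraction of $[\alpha]$. A *selector* for a set of clauses is a partial assignment obtained by choosing one literal from each of them. The next lemma is the usual closure construction for expanders (see [1]).

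**Lemma 5.** Suppose that $\Phi$ satisfies Lemma 4. Every set $K$ of at most $\eta n$ variables has a set $\operatorname{Cl}(K)$ of at most $n/k$ clauses of $\Phi$ with the following property. If $\operatorname{dom}\alpha=K$ and $\beta$ is a selector for $\operatorname{Cl}(K)$ consistent with $\alpha$, then $\alpha\cup\beta$ is closed.

*Proof.* Repeatedly add a new clause that has more than $\varepsilon k$ variables lying in $K$ or in previously added clauses. After $i\le w$ additions,
$$(1-\varepsilon/2)ki\le |K|+(1-\varepsilon)ki,$$
so $i\le200|K|/k\le\theta n/(2k)$. Hence the process stops before $w$ additions. The assignment $\alpha\cup\beta$ satisfies the added clauses and assigns at most $\varepsilon k$ variables of any other clause. ∎

Fix a partition of the variables into sets $X,Y$ whose sizes differ by at most one. It splits each clause $c$ into parts $c_X$ and $c_Y$.

**Definition 6.** A *projection* $\pi$ maps each variable to a constant or a literal, and no two variables are mapped to literals of the same variable. For a point $z$, the point $\pi(z)$ gives each variable $v$ the value of $\pi(v)$ at $z$. A clause is *open* under $\pi$ if at most $\varepsilon k$ of its variables are mapped to constants. Two projections are *far* if they differ on more than $\gamma n$ variables.

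Below, $z$ denotes a uniformly random point.

**Lemma 7.** With probability $1-o(1)$, all of the following hold.

**(a)** Let $\alpha$ be closed. At most an $n^{-3}$ fraction of $[\alpha]$ falsifies $c_X$ for some $c\in\Phi$ that is not satisfied by $\alpha$ and has $|c_Y|<k/10$. The same holds with $X$ and $Y$ exchanged.

**(b)** Let $\pi,\pi'$ be far. The probability that some clause of $\Phi$ open under $\pi$ is falsified by both $\pi(z)$ and $\pi'(z)$ is at most $n^{-3}$.

**(c)** For any projections $\pi_1,\dots,\pi_w$ there is a set $E$ of at most $n^2$ clauses with the following property. If $c_1,\dots,c_w\in\Phi\setminus E$ are distinct and each $c_s$ is open under $\pi_s$, then
$$\Pr_z[\pi_s(z)\text{ falsifies }c_s\text{ for all }s]\le2^{-kw/2}.$$

**(d)** Let $\sigma$ be a symmetry of size greater than $\gamma n$, and let $\alpha$ be closed. At most a $2n^{-3}$ fraction of $[\alpha]$ falsifies some $c\in\Phi$ with $\sigma(c)\in\Phi$.

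*Proof.* We start with a concentration bound. Fix, independently of $\Phi$, at most $2^{n^2}$ functions $f$ from clauses to $[0,2^{-k/2}]$, each with mean at most $n^{-5}2^{-k}$ on a random clause. With probability $1-o(1)$, all of them satisfy
$$\sum_{c\in\Phi}f(c)\le n^{-3}.\tag{1}$$
Indeed, a sum $Z$ of independent $[0,1]$-valued variables satisfies $\Pr[Z\ge R]\le2^{-R}$ whenever $R\ge6\,\mathbb E Z$. Apply this to $2^{k/2}\sum_c f(c)$ with $R=2^{k/2}n^{-3}\ge n^3$.

We also use Hoeffding's comparison of sampling with and without replacement [9]. If $M$ is a fixed set of at least $\gamma n/3$ variables, and $J$ counts the variables of a random clause that lie in $M$, it gives
$$\mathbb E\,2^{-J}\le(1-\gamma/6)^k\le n^{-6}.\tag{2}$$

(a) For an arbitrary $\alpha$, let $f(c)$ be the fraction of $[\alpha]$ falsifying $c_X$, provided that $|c_Y|<k/10$ and $\alpha$ assigns at most $\varepsilon k$ variables of $c$. Otherwise let $f(c)=0$. Then $f\le2^{-0.89k}$. By Hoeffding's inequality, $|c_Y|<k/10$ has probability at most $2^{-0.4k}$. Averaging over the signs gives $\mathbb E f\le2^{-0.4k}2^{-0.9k}\le n^{-5}2^{-k}$. Now apply (1).

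(b) Among the variables where $\pi$ and $\pi'$ differ, choose a set $M$ of at least $\gamma n/3$ such that the pairs $(\pi(v),\pi'(v))$, $v\in M$, involve disjoint sets of variables. This is possible because each $v$ conflicts with at most two others. The events that $\pi(z)$ and $\pi'(z)$ agree at $v\in M$ are independent, and each has probability at most $1/2$.

Let $f(c)$ be the probability that both points falsify $c$ if $c$ is open under $\pi$, and zero otherwise. Then $f\le2^{-0.99k}$. Averaging over signs gives $\mathbb E f\le2^{-k}\,\mathbb E\,2^{-J}$. There are at most $(2n+2)^n$ projections, so (2) and (1) apply.

(c) Fix the projections. Call a tuple $(c_1,\dots,c_w)$ of distinct clauses *bad* if each $c_s$ is open under $\pi_s$, but their images together contain fewer than $kw/2$ variables. A tuple of open clauses that is not bad satisfies the required bound.

Expose the variables of a tuple one at a time. Each is mapped to a variable already seen in an image with conditional probability at most $2\theta$. A bad tuple has at least $0.49kw$ such repetitions. So the probability that there are $n$ pairwise disjoint bad tuples is at most
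$$\left(m^w2^{kw}(2\theta)^{0.49kw}\right)^n\le2^{-kwn}.$$
This survives a union bound over the $(2n+2)^{nw}$ choices of projections. Take $E$ to be the union of a maximal family of disjoint bad tuples.

(d) First consider the clauses with $\sigma(c)\in\Phi\setminus\{c\}$. If there are $3n$ of them, then there are $n$ disjoint pairs $(c,\sigma(c))$ in $\Phi$. For a fixed $\sigma$, this has probability at most $\big(m^22^{-k}/\binom nk\big)^n\le2^{-kn}$. There are at most $(2n)^n$ symmetries, so we may assume that it never happens. These clauses then contribute a fraction of at most $3n2^{-0.99k}\le n^{-3}$.

Now suppose that $\sigma(c)=c$. Then $\sigma$ permutes the variables of $c$, ignoring signs, and sends none of them to its own negation. Call this event $\mathcal I$. It does not depend on the signs of $c$.

Choose a subset $M$ of the support, of size at least $\gamma n/3$, such that no variable of $M$ is sent to a literal of another variable of $M$. If $\mathcal I$ holds and $J\ge6$, then $c$ contains six variables of $M$ and their six images, which are twelve distinct variables. By (2),
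$$\Pr[\mathcal I]\le\Pr[J\le5]+n^6(k/n)^{12}\le(32+k^{12})n^{-6}\le n^{-5}.$$
Let $f(c)$ be the fraction of $[\alpha]$ falsifying $c$ if $\mathcal I$ holds and $\alpha$ assigns at most $\varepsilon k$ variables of $c$, and zero otherwise. Then $f\le 2^{-0.99k}$ and $\mathbb Ef\le n^{-5}2^{-k}$. Apply (1) over all $\sigma$ and $\alpha$. ∎

Until the end of Section 6, we fix an unsatisfiable $\Phi$ that satisfies Lemmas 4 and 7.

## 4 Derivations without Symmetries

An inequality is *tiny over $\alpha$* if it is false on at most a $2^{-4\lambda n}$ fraction of $[\alpha]$.

The first lemma adapts Sokolov's argument [15] (see also [3]) to subcubes and tiny axioms. The removal of unbalanced clauses follows [10].

**Lemma 8.** Let $\alpha$ be closed. Suppose that $A$ has a plain derivation over $\alpha$ with at most $2^{\lambda n}$ lines, where inequalities tiny over $\alpha$ are allowed as additional axioms. Then $A$ is false on less than half of $[\alpha]$.

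*Proof.* View $[\alpha]$ as a matrix. Its rows are the assignments to $X$ consistent with $\alpha$, and its columns are those to $Y$. For every inequality there are real functions $f,g$ such that it is false at $(x,y)$ exactly when $f(x)+g(y)<0$.

Delete the rows and columns described in Lemma 7(a). Every clause falsified by a surviving point now has at least $0.09k$ unassigned variables on each side. Call such clauses *balanced*.

Given an inequality, a *list* for a row is a set of balanced clauses such that every surviving point of the row that falsifies the inequality also falsifies a clause in the set. Lists for columns are defined in the same way. The inequality is *light* if every surviving row and column has a list of size at most $w$. Further deletions preserve lightness.

We make the lines light in order, deleting at most a $2^{-2\lambda n}$ fraction of all rows and of all columns for each line. Clauses of $\Phi$ are already light.

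For a tiny axiom, delete the rows in which it is false on more than a $2^{-2\lambda n}$ fraction of the columns. By Markov's inequality, these form at most a $2^{-2\lambda n}$ fraction of the rows. The sets of falsifying columns in the other rows are nested, so we can delete their union as well.

For a semantic step, every surviving row and column has a list of size at most $2w$, obtained from the parents. Fix these lists. Suppose that a surviving row $x$ has no list of size $w$. We construct distinct balanced clauses $c_1,\dots,c_w$ whose $X$-parts are all falsified by $x$.

Given $c_1,\dots,c_i$ with $i<w$, consider the surviving columns that satisfy all their $Y$-parts. The line is false at $(x,y)$ for one of these columns, since otherwise $c_1,\dots,c_i$ would be a list for $x$. Let $y^*$ minimize $g$ among these columns, breaking ties in a fixed way. The line is false at $(x,y^*)$, so this point falsifies a clause $c_{i+1}$ in the list of $y^*$. This clause is new, because $y^*$ falsifies its $Y$-part.

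The column $y^*$ depends only on $c_1,\dots,c_i$. Hence at most $(2w)^w$ sequences arise over all rows $x$. By Lemma 4, each sequence determines the values of at least $(0.09-0.005)kw\ge kw/20$ unassigned variables of $x$. The fraction of rows with no list of size $w$ is therefore at most
$$(2w)^w2^{-kw/20}\le2^{-kw/40}\le2^{-2\lambda n}.$$
Delete these rows, and treat the columns in the same way.

In total, we delete at most an $n^{-3}+2^{-\lambda n}$ fraction on each side. In a surviving row, the list for $A$ covers at most a $w2^{-0.09k}$ fraction of the columns. So $A$ is false on an $o(1)$ fraction of $[\alpha]$. ∎

Next we prove the dichotomy. It separates the largest coefficients from the rest, a standard device in the study of threshold functions (see [14]).

**Lemma 9.** Let $|\alpha|\le\eta n/2$, and let $A$ be any inequality. At least one of the following holds.

1. There is a closed $\alpha'\supseteq\alpha$ such that $A$ is false on at least half of $[\alpha']$.
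2. There is a set $L$ of at most $n/k$ clauses of $\Phi$ such that at most a $2^{-4\lambda n}$ fraction of $[\alpha]$ falsifies $A$ and satisfies $L$.

*Proof.* Suppose that the first alternative fails. Write $A$ as $\sum a_iu_i\ge b$ with $u_i\in\{-1,1\}$. Let $T$ consist of the $h=\lfloor\eta n/2\rfloor$ unassigned variables with the largest $|a_i|$, and let $a=\min_{i\in T}|a_i|$. Put $L=\operatorname{Cl}(\operatorname{dom}\alpha\cup T)$.

Every point satisfying $L$ extends one of at most $k^{n/k}=2^{o(n)}$ selectors. Fix a selector $\beta$ consistent with $\alpha$. Extend $\alpha\cup\beta$ to $\alpha'$ by assigning each variable of $T\setminus\operatorname{dom}\beta$ so as to minimize $a_iu_i$. There are at least $0.9h$ such variables, and $\alpha'$ is closed by Lemma 5.

Let $r(u)$ be the sum of $a_iu_i$ over the variables outside $\operatorname{dom}\alpha'$. Its distribution is symmetric about zero. Since $A$ is false on less than half of $[\alpha']$, the variables assigned by $\alpha'$ contribute at least $b$.

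Take a uniformly random $u\in[\alpha\cup\beta]$, and let $d$ count its disagreements with $\alpha'$. If $u$ falsifies $A$, then $r(u)<-2ad$. If $a=0$ this is impossible, since $r$ is then identically zero. Otherwise it implies $d\le h/4$ or $r(u)<-ah/2$. All coefficients of $r$ have absolute value at most $a$, so Hoeffding's inequality bounds the probability by
$$e^{-0.08h}+e^{-h^2/(8n)}=e^{-\eta^2n/32+o(n)}.$$
Summing over the selectors gives at most $2^{-\eta^2n/25}=2^{-4\lambda n}$. ∎

**Lemma 10.** Let $L$ be a set of at most $n/k$ clauses of $\Phi$. If $L$ implies $A$ on $[\alpha]$, then $A$ has a plain derivation over $\alpha$ with $2^{o(n)}$ lines. If the implication fails on at most a $2^{-4\lambda n}$ fraction of $[\alpha]$, the same holds with tiny axioms allowed.

*Proof.* Build a decision tree that reads each clause of $L$ in turn until it finds a true literal, and stops if the clause is false. The tree has at most $(k+1)^{n/k}=2^{o(n)}$ leaves. If a leaf $\beta$ falsifies a clause of $L$, then that clause implies $A_\beta$. Otherwise $\beta$ satisfies $L$, so $A_\beta$ is true on $[\alpha]$ in the first case and tiny in the second. Combine the leaves to obtain $A$. ∎

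## 5 Local Symmetries

**Theorem 11.** With probability $1-o(1)$, the formula $\Phi$ of Section 3 is unsatisfiable and every CP-II refutation of it has more than $2^{\delta n}$ lines.

*Proof.* Suppose that there is a refutation of size $S\le2^{\delta n}$. In this proof, "derivation" means a plain derivation over the empty assignment, with tiny axioms allowed. Call a symmetry *small* if its size is at most $\gamma n$.

Let $G$ be a line of the refutation and let $\sigma$ be small. The *pieces* of $(G,\sigma)$ are the inequalities $\sigma(G)_\zeta$, where $\zeta$ assigns exactly the support of $\sigma$. Each piece follows from $\sigma(G)$ in one step. Conversely, $\sigma(G)$ follows from its pieces in at most $V(\gamma)\le2^{\delta n}$ steps.

A piece is determined by $G$, $\zeta$ and $\sigma^{-1}(\zeta)$, because $\sigma$ fixes all other variables. So the total number of pieces is at most $S\,V(\gamma)^2\le2^{3\delta n}$.

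Build a derivation $\Pi$ greedily. As long as some missing piece can be obtained by appending at most $2^{2\delta n}$ lines, append them. At the end, $\Pi$ has at most $2^{5\delta n}\le2^{\lambda n}$ lines.

We claim the following. *If $G$ was inferred from a set $\Gamma$ of input lines, $\sigma$ is small, and $\sigma(\Gamma)\subseteq\Phi$, then all pieces of $(G,\sigma)$ are in $\Pi$.*

We use induction on the position of $G$. By the maximality of $\Pi$, it suffices to derive $\sigma(G)$ from $\Pi$ in $O(2^{\delta n})$ lines. If $G\in\Gamma$, then $\sigma(G)$ is a clause of $\Phi$. Otherwise $G$ is not an input line, and its parents were inferred from $\Gamma$. If $G$ is a semantic step, assemble the images of its parents from their pieces and make one more step.

It remains to consider a symmetry step $G=\varphi(A)$ with premises $B_i$. Its parents $\varphi(B_i)$ are input lines, so they belong to $\Gamma$. Thus $\psi=\sigma\varphi$ maps every $B_i$ into $\Phi$, and $\sigma(G)=\psi(A)$.

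If $\psi$ is small, apply the induction hypothesis to $A$ and assemble $\psi(A)$ from its pieces.

Suppose that $\psi$ is not small. The inequality $\psi(A)$ is implied by the clauses $c=\psi(B_i)$, and for each of them both $c$ and $\psi^{-1}(c)$ lie in $\Phi$. By Lemma 7(d), $\psi(A)$ is false on less than half of $[\alpha']$ for every closed $\alpha'$. So the second alternative of Lemma 9 holds with $\alpha=\varnothing$, and Lemma 10 derives $\psi(A)$ in $2^{o(n)}$ lines. This proves the claim.

Apply the claim to the last line and the identity symmetry. It shows that $\Pi$ contains the empty clause, which contradicts Lemma 8. ∎

## 6 Dynamic Symmetries

Lemma 7(d) says nothing about derived premises, which can have many large symmetries. Its replacement is the following rigidity lemma.

**Lemma 12.** Let $Q$ be a partial assignment with $|Q|\le\eta n/2$. Let $B_1,\dots,B_l$, where $l\le2^{\lambda n}$, be inequalities with no common solution in $[Q]$. Call a symmetry $\sigma$ *admissible* if $\sigma(Q)$ is closed and each $\sigma(B_i)$ has a plain derivation over $\sigma(Q)$ with at most $2^{\lambda n}$ lines. Then $\sigma(Q)$ takes at most $n2^{\delta n}$ values as $\sigma$ ranges over the admissible symmetries.

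*Proof.* Associate with $\sigma$ the projection $\pi$ that sends each variable $v$ to $\sigma^{-1}(v)$, replaced by its value if $Q$ assigns it. Write $z^Q$ for the point $z$ overwritten by $Q$. Then $\pi(z)=\sigma(z^Q)$, so $\pi(z)$ is uniformly distributed on $[\sigma(Q)]$. The constant part of $\pi$ is exactly $\sigma(Q)$.

We show that no $w$ admissible symmetries have pairwise far projections. This suffices. A maximal pairwise far family then has fewer than $w$ members, and every admissible $\sigma(Q)$ differs on at most $\gamma n$ variables from the constant part of one of them. That leaves at most $wV(\gamma)\le n2^{\delta n}$ possibilities.

Suppose that $\sigma_1,\dots,\sigma_w$ are admissible and their projections $\pi_1,\dots,\pi_w$ are pairwise far. Apply Lemma 9 to $\sigma_s(B_i)$ and $\sigma_s(Q)$. The first alternative is excluded by Lemma 8, since a derivation over $\sigma_s(Q)$ is also a derivation over every extension. Let $L_{s,i}$ be the set of clauses given by the second alternative. Let $E$ be the set from Lemma 7(c).

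For every $z$, some $B_i$ is false at $z^Q$. For this $i$ and every $s$, the point $\pi_s(z)$ falsifies $\sigma_s(B_i)$. Moreover, any clause of $\Phi$ falsified by $\pi_s(z)$ is open under $\pi_s$, because $\sigma_s(Q)$ is closed. Try to choose, for each $s$, a clause of $L_{s,i}$ falsified by $\pi_s(z)$. We see that one of four events must occur.

1. For some $s$ and $i$, the point $\pi_s(z)$ falsifies $\sigma_s(B_i)$ and satisfies $L_{s,i}$. This has probability at most $wl2^{-4\lambda n}$.
2. For some $s\ne s'$, the points $\pi_s(z)$ and $\pi_{s'}(z)$ falsify the same clause of $\Phi$. By Lemma 7(b), this has probability at most $w^2n^{-3}$.
3. Some $\pi_s(z)$ falsifies a clause of $E$. This has probability at most $wn^22^{-0.99k}$.
4. For some $i$, there are distinct clauses $c_s\in L_{s,i}\setminus E$ such that $\pi_s(z)$ falsifies $c_s$ for every $s$. By Lemma 7(c), this has probability at most $l\,n^w2^{-kw/2}\le2^{\lambda n-0.49kw}$.

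All four probabilities are $o(1)$, a contradiction. ∎

**Theorem 13.** With probability $1-o(1)$, the formula $\Phi$ of Section 3 is unsatisfiable and every $\text{CP-III}^{\mathrm{cl}}$ refutation of it has more than $2^{\delta n}$ lines.

*Proof.* Suppose that there is a refutation of size $S\le2^{\delta n}$. Call a clause *narrow* if it has at most $\omega n$ literals.

**Unfolding the refutation.** We build a sequence $\Pi$, which initially consists of the input lines of the refutation. The procedure $\operatorname{Unfold}(\mathcal J,\sigma)$ takes a justification $\mathcal J$ and a symmetry $\sigma$ that maps the premises of $\mathcal J$ to lines already in $\Pi$. It processes the other lines $G$ of $\mathcal J$ in order.

If $G$ is a semantic step, it appends $\sigma(G)$. If $G=\varphi(A)$ is a symmetry step with justification $\mathcal J'$, there are three cases.

- If $\sigma(G)$ is already in $\Pi$, it does nothing.
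- Otherwise, if $\sigma(G)$ is narrow, it calls $\operatorname{Unfold}(\mathcal J',\sigma\varphi)$, which produces $\sigma(G)$.
- Otherwise, it appends $\sigma(G)$ as a *wide axiom*, labelled by this step and the symmetry $\sigma\varphi$.

In the last two cases, $\sigma\varphi$ maps the premises of $\mathcal J'$ to lines already in $\Pi$, namely the images under $\sigma$ of the parents of $G$. Run the procedure on the whole refutation, with the input lines as premises and $\sigma$ the identity. The resulting $\Pi$ contains the empty clause.

The recursion depth is at most $S$, because a justification precedes its step. Once a call producing a given clause has finished, no new call for that clause begins. So all calls for one clause are nested, and there are at most $S$ of them. Each call appends at most $S$ lines itself. Therefore
$$|\Pi|\le3S^2V(\omega)\le2^{\lambda n/2}.$$
The sequence $\Pi$ and its labels are now fixed.

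**A random restriction.** Let $\rho$ assign each variable independently with probability $q$, giving it a uniformly random value. Call $\rho$ *good* if $|\rho|\le2qn$, it is closed, and it satisfies every wide axiom with more than $qn$ literals.

The first condition fails with probability $o(1)$. The second fails with probability at most $m2^kq^{\varepsilon k}=o(1)$. The third fails with probability at most $|\Pi|e^{-q^2n/2}\le|\Pi|2^{-\lambda n}=o(1)$. Hence
$$\Pr[\rho\text{ is good}]=1-o(1).\tag{3}$$

**The first dangerous axiom.** Fix a good $\rho$. If a wide axiom $D$ is not satisfied by $\rho$, then $K_D=\operatorname{dom}(\rho\cup\neg D)$ has at most $3qn$ variables. Call such an axiom *dangerous* if some point of $[\rho]$ falsifies $D$ and satisfies $\operatorname{Cl}(K_D)$.

By Lemma 10, every wide axiom that is not dangerous has a plain derivation over $\rho$ with $2^{o(n)}$ lines. So any initial segment of $\Pi$ without dangerous axioms extends to a plain derivation over $\rho$ with at most $2^{\lambda n}$ lines. By Lemma 8, a dangerous axiom must exist.

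Let $D$ be the first one. Choose a selector $\beta$ for $\operatorname{Cl}(K_D)$ consistent with $\rho\cup\neg D$, and put
$$\alpha=\rho\cup\neg D\cup\beta .$$
By Lemma 5, $\alpha$ is closed. Also $|\alpha|\le3qn+n/k\le\eta n/2$.

The key observation is that *$\alpha$ alone determines $D$*: it is the first wide axiom of $\Pi$ all of whose literals are false under $\alpha$. To see this, let $D'$ be any wide axiom falsified by $\alpha$. Then $\rho$ does not satisfy $D'$. Each of the at most $n/k$ clauses of $\operatorname{Cl}(K_{D'})$ is false on at most a $2^{-0.99k}$ fraction of $[\alpha]$, so some point of $[\alpha]$ satisfies them all. Thus $D'$ is dangerous, and it cannot precede $D$.

**Encoding the restriction.** The label of $D$ consists of a step $j$ of the original refutation and a symmetry $\sigma$. Suppose that the justification of step $j$ infers the clause $A$ from $B_1,\dots,B_l$. Then $D=\sigma(A)$, and all $\sigma(B_i)$ precede $D$ in $\Pi$. Put
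$$\tau=\sigma^{-1}(\rho),\qquad \beta'=\sigma^{-1}(\beta),\qquad Q=\tau\cup\neg A\cup\beta'.$$

The $B_i$ imply $A$, so they have no common solution in $[Q]$. The assignment $\sigma(Q)=\alpha$ is closed. Each $\sigma(B_i)$ has a plain derivation with at most $2^{\lambda n}$ lines over $\rho$, and hence over $\alpha$. So $\sigma$ is admissible. By Lemma 12, $\alpha$ belongs to a set of at most $n2^{\delta n}$ partial assignments that depends only on $j$ and $Q$. Let $e$ be its index in this set.

Encode $\rho$ by $(j,\tau,\beta',e)$. The encoding is injective. From $j$, $\tau$ and $\beta'$ we recover $Q$, and then $e$ gives $\alpha$. By the observation above, $\alpha$ gives $D$. The label of $D$ gives $\sigma$, and finally $\rho=\sigma(\tau)$.

The restrictions $\rho$ and $\tau$ have the same size, so they have the same probability. The restriction $\tau$ does not satisfy $A$, which has more than $\omega n$ literals. For a fixed $j$, the total probability of such restrictions is at most
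$$(1-q/2)^{\omega n}\le2^{-q\omega n/2}=2^{-4\delta n}.$$
There are at most $V(1/k)=2^{o(n)}$ choices for $\beta'$. Summing over all codes,
$$\Pr[\rho\text{ is good}]\le S\cdot2^{-4\delta n}\cdot2^{o(n)}\cdot n2^{\delta n}=o(1).$$
This contradicts (3). ∎

The restriction on the conclusions can be relaxed.

**Corollary 14.** With probability $1-o(1)$, the following holds for $\Phi$. If every conclusion of a symmetry step in a CP-III refutation is computed by a decision tree with at most $2^{\delta n/2}$ leaves, then the refutation has at least $2^{\delta n/2}/3$ lines.

*Proof.* Consider a step inferring $\varphi(A)$, and a decision tree for $A$ with $R$ leaves. At each leaf $\beta$ where $A$ is false, $A_\beta$ is a clause implied by $A$. Derive it, and apply the symmetry rule to it with the original premises. At the other leaves, $\varphi(A_\beta)$ is a tautology. Now combine the leaves to obtain $\varphi(A)$.

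This takes at most $3R$ lines. The new copy of $\varphi(A)$ is inferred from the original parents, so later justifications remain valid. Apply Theorem 13. ∎

The corollary covers all conclusions in at most $\delta n/2$ variables. It also covers all conclusions $\sum a_i\ell_i\ge d$ with positive integers $a_i$ and $d$ at most a sufficiently small constant times $n$. Indeed, a tree that stops after seeing $d$ true literals has at most $\sum_{i\le d}\binom ni$ leaves.

## 7 Separating Small Symmetries from Cutting Planes

Finally, we show that the symmetry rule does strengthen Cutting Planes. Following [6], 4-SR-I is Resolution with global symmetries of size at most four that negate no variable. It is a subsystem of both CP-II and $\text{CP-III}^{\mathrm{cl}}$. We use two published results.

- Bonet and Galesi [4] give unsatisfiable 3-CNFs $\Psi_r$ in $N=O(r^2)$ variables that have Resolution refutations of size $\operatorname{poly}(r)$ and require width $\Omega(r)$.
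- Garg, Göös, Kamath and Sokolov [7] prove the following for a sufficiently large constant $\Delta$ and $M=N^\Delta$. Let $\Psi$ be a CNF in $N$ variables that requires Resolution width $W$. Alice holds $a\in[M]^N$, Bob holds $y\in\{0,1\}^{N\times M}$, and they must find a clause of $\Psi$ falsified by $(y_{i,a_i})_{i\le N}$. Then every triangle-dag for this problem has size $N^{\Omega(W)}$.

As explained in [7], a semantic Cutting Planes refutation gives a triangle-dag of the same size for finding a falsified clause, under any partition of the variables.

**Theorem 15.** There are CNFs of size $\operatorname{poly}(r)$ that have 4-SR-I refutations of size $\operatorname{poly}(r)$ and require $2^{\Omega(r)}$ lines in semantic Cutting Planes.

*Proof.* Use variables $p_{i,a}$ and $y_{i,a}$ for $i\le N$ and $a\le M$. Include the clauses $\bigvee_a p_{i,a}$. For each clause of $\Psi_r$ and each choice of an index $a_i$ for each of its variables $x_i$, include the clause obtained by replacing $x_i$ with $\neg p_{i,a_i}\vee y_{i,a_i}$ and $\neg x_i$ with $\neg p_{i,a_i}\vee\neg y_{i,a_i}$.

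For the lower bound, Alice sets $p_{i,a}=1$ exactly when $a=a_i$. A falsified clause of the new formula then identifies a clause of $\Psi_r$ falsified by $(y_{i,a_i})_i$. The two quoted results apply.

For the upper bound, let $D^*$ be the translation of a clause $D$ with all indices equal to one. Follow a short Resolution refutation of $\Psi_r$ without tautologies. If $D$ is obtained by resolving on $x_i$, then resolving the translated parents on $y_{i,1}$ gives $D^*\vee\neg p_{i,1}$.

Exchanging $(p_{i,1},y_{i,1})$ with $(p_{i,a},y_{i,a})$ is a global symmetry of size four that fixes $D^*$. It gives $D^*\vee\neg p_{i,a}$ for every $a$. Resolving these clauses with $\bigvee_a p_{i,a}$ yields $D^*$. Each original step thus costs $O(M)$ lines. ∎

## 8 Conclusion and Open Problems

For Cutting Planes with the local rule, or with the dynamic rule inferring clauses, exponential lower bounds need no restriction on the size of the symmetries. Every unsatisfiable CNF has a Resolution refutation with $O(2^n)$ lines, so only the constant in the exponent can be improved.

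We have not proved a lower bound for unrestricted CP-III, even with small symmetries. The proof of Theorem 13 uses two facts about clauses: there are few narrow ones, and a random restriction satisfies a wide one with overwhelming probability. We know of no notion of width for general inequalities with both properties.

Our hard formulas are random and have logarithmic width. It would be interesting to find explicit ones of constant width, and to allow new variables or homomorphisms. We also do not know whether the constant four in Theorem 15 can be lowered to two.
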